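\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{prb}{Problem}
\newtheorem{trm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sqr}{\hfill$\square$}

\title{A Three-Halves Law for the Worst-Case Speed of\\ Projection-Based Controllers for Constrained Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the optimizer inside a constrained controller has to run. The setting is a stabilizable, undisturbed, continuous-time linear system whose state and input constraint sets are compact convex neighborhoods of the origin, accessed through projections. From a cold start, the controller must steer to the origin, without violating the constraints, every state in the maximal admissible set scaled by $1-\varepsilon$. It is shown that order $\varepsilon^{-3/2}$ rounds of parallel projections per unit time are sufficient in any dimension. In the worst case over high-dimensional systems, this rate is necessary for every deterministic controller with a given amount of parallelism and precomputed memory. Controllers that remain idle until they have finished computing need order $\varepsilon^{-2}$. The $\varepsilon^{-3/2}$ lower bound also applies to the bandwidth of continuous-time dynamic feedback laws, and an explicit primal-dual flow attains it up to one logarithmic factor.
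\end{abstract}

\section{Introduction}
The closer a system operates to the limits set by its constraints, the less time there is to decide what to do. Model Predictive Control (MPC) reaches these limits by solving an Optimal Control Problem (OCP) online \cite{RMD}, so its ability to enforce constraints depends on the speed of its optimizer. Real-time schemes try to lower the required speed by acting on unfinished computations \cite{RTI}. Nicotra, Liao-McPherson and Kolmanovsky \cite{NLK} carried this idea to continuous time: they embedded the OCP in a primal-dual flow that runs alongside the plant, and used a small gain argument to conclude stability when the rate $\alpha$ of the flow is large enough. Their analysis does not say how large $\alpha$ must be, or whether running the optimizer alongside the plant is fundamentally better than solving first.

Many sufficient conditions are now available. Stability of the plant-optimizer interconnection has been established under regularity and warm-start assumptions in \cite{TDO,Zanelli}, with computable iteration bounds for input constraints in \cite{TDOlin}. Certified iteration counts are derived in \cite{Richter}, and are related to the control updating period in \cite{Alamir}. State constraints can be enforced with limited computation by relying on feasible warm starts \cite{Scokaert}, constraint margins \cite{Shi}, or governors \cite{Leeuwen}. The continuous-time approach has been developed further using dissipativity \cite{Yoshida,Schaft} and analog circuits \cite{Ramesh}. These results concern particular schemes.

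Limits that hold for every scheme are known for other problems. Data-rate theorems bound the communication needed for stabilization \cite{Nair}. Oracle lower bounds limit parallel convex optimization \cite{Nemirovski,WS,Woodworth}, and related results limit the convergence rates of optimization flows \cite{Muehlebach} and tracking algorithms \cite{VanScoy}. In these optimization results, however, there is no constrained plant, so an inaccurate early iterate has no irreversible consequence.

This paper derives matching bounds on the computational speed needed for constrained control. For an undisturbed linear system with convex constraints, let $\D$ be the set of states from which the constraints can be satisfied forever. The task is to stabilize all of $(1-\varepsilon)\D$ from a cold start, without any violation, using projections onto the constraint sets. The results are as follows.
\begin{enumerate}[1.]
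\item An explicit continuous-time dynamic feedback does this at speed $O(\varepsilon^{-3/2}\log(1/\varepsilon))$, and a sampled controller does it at speed $O(\varepsilon^{-3/2})$ (Theorems \ref{trm:flow} and \ref{trm:sampled}). The constants depend only on a bound on the size and stabilizability of the data. No smoothness of the constraints, linear independence condition, or regularity of the solution map is needed.
\item On suitable high-dimensional systems, every deterministic controller of either type needs speed $\Omega(\varepsilon^{-3/2})$ (Theorem \ref{trm:lower}). For fixed $\varepsilon$, parallelism and precomputed memory do not help unless they are exponential in the dimension.
\item Sampled controllers that apply zero input until they have finished computing need speed $\Omega(\varepsilon^{-2})$ in the same worst-case sense (Corollary \ref{cor:idle}).
\end{enumerate}
The exponent is the ratio of a workload and a deadline. An $\varepsilon$-accurate plan costs order $1/\varepsilon$ rounds. An idle controller can lose its margin in time of order $\varepsilon$. Acting on the unfinished iterates extends this deadline to order $\sqrt\varepsilon$, and no strategy extends it further. Thus the principle proposed in \cite{NLK} yields a polynomial saving, and a suitable version of it is optimal up to a logarithm.

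Section \ref{sec:problem} formulates the problem and defines the speed of a controller. Section \ref{sec:strategy} introduces the OCP, and Section \ref{sec:flow} embeds it in a dynamic control law. Section \ref{sec:sampled} presents the sampled controller. Section \ref{sec:lower} proves the lower bounds.

\section{Problem Statement}\label{sec:problem}
Consider the system and constraints
\begin{equation}\label{eq:plant}
\dot\xi=A\xi+B\nu,\qquad \xi(t)\in\X\subset\real^n,\quad \nu(t)\in\U\subset\real^m .
\end{equation}
The Euclidean norm, unit ball, and projection onto a set $\Z$ are denoted by $|\cdot|$, $\ball$, and $\Pi_\Z$.
\medskip
\begin{ass}\label{ass:main}
There are a gain $K$ and a number $L\geq4$ such that $\|A\|,\|B\|,\|K\|\leq L$ and $\|e^{A_Kt}\|\leq Le^{-t/L}$ for $t\geq0$, where $A_K=A+BK$. The sets $\X$ and $\U$ are closed and convex, contain $L^{-1}\ball$, and are contained in $L\ball$.\sqr
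\end{ass}
\medskip
This holds for some $L$ whenever $(A,B)$ is stabilizable and $\X,\U$ are compact convex neighborhoods of the origin. Throughout, $C$ and $c$ are positive constants that depend only on $L$ and may change from line to line, and $\varepsilon>0$ is below a threshold that depends only on $L$.

Let $\Y=\X\times\U$. A \emph{trajectory} is a pair $(x,u)$ satisfying $\dot x=Ax+Bu$, with $u$ measurable and locally bounded. The maximal admissible set $\D$ consists of the initial states of the trajectories that remain in $\Y$ for all $t\geq0$. It is convex, and the feedback $u=Kx$ shows that $L^{-3}\ball\subseteq\D\subseteq\X$. We will often use the fact that, for a convex set $\Z\supseteq r\ball$ and $\gamma,\delta\geq0$,
\begin{equation}\label{eq:margin}
\gamma\Z+\delta\ball\subseteq(\gamma+\delta/r)\Z .
\end{equation}

\begin{prb}\label{prb:main}
Find a controller, whose initial internal state does not depend on $\xi(0)$, such that for every $\xi(0)\in(1-\varepsilon)\D$ the constraints hold for all $t\geq0$ and $\xi(t)\to0$.\sqr
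\end{prb}
\medskip
To measure computation, call a \emph{program} any deterministic (Borel) procedure that knows $A,B,K,L,\varepsilon$ and accesses the constraint sets by evaluating $\Pi_\X$ and $\Pi_\U$ at points of its choice. These queries are grouped in \emph{rounds} of at most $M$ simultaneous queries. All other operations are free.
\medskip
\begin{dfn}\label{dfn:sampled}
A \emph{sampled controller of speed $\alpha$} is a program whose $i$-th round is issued at time $(i-1)/\alpha$ and answered at time $i/\alpha$. Its queries and its input $\nu(t)$ may depend on time, on $\xi(0)$, and on all answers already received.\sqr
\end{dfn}
\medskip
Since there are no disturbances, later measurements of $\xi$ can be reconstructed from this information.
\medskip
\begin{dfn}\label{dfn:analog}
A \emph{continuous-time controller} is a finite-dimensional system $\dot p=F(\xi,p)$, $\nu=H(\xi,p)$, $p(0)=p^0$, together with a program that evaluates $F$ and $H$ at any point in two rounds. It has \emph{speed $\alpha$} if, in some norm with $\|(\xi,p)\|\geq|\xi|$, the closed-loop vector field $f$ is globally $\alpha$-Lipschitz and satisfies $\|f(\xi,p^0)\|\leq\alpha$ for $\xi\in\X$.\sqr
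\end{dfn}
\medskip
\begin{rmk}
Offline computation, as in explicit MPC \cite{Bemporad}, will be modeled by letting a designer with complete knowledge of $\X$ and $\U$ store $S$ bits in the controller. Equivalently, the designer selects a controller from a list of $2^S$ candidates. The lower bounds allow this. The controllers constructed below do not need it.\sqr
\end{rmk}

\section{Control Strategy}\label{sec:strategy}
This section reduces Problem \ref{prb:main} to a finite-dimensional OCP. The first step shows that a small margin is enough to bring a trajectory to rest, even when its accuracy deteriorates along the horizon. Let $\beta=1/(8L^5)$ and $T_a=\beta^{-1}\log(1+1/a)$.
\medskip
\begin{prp}\label{prp:fade}
Let $\gamma\in[1/2,1]$ and $a\in(0,1]$, and let a trajectory satisfy $(x(t),u(t))\in(\gamma+ae^{\beta t}/4)\Y$ on $[0,T_a]$. Then one can compute from it, without queries, a trajectory on $[0,\infty)$ that has the same initial state, remains in $(\gamma+a)\Y$, and satisfies $u=Kx$ for $t\geq T_a$.\sqr
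\end{prp}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}
\medskip
The OCP uses two long Euler steps followed by short ones:
\[
\tau_0=\tau_1=\theta,\qquad \tau_k=\tau=\theta^2\quad(k\geq2).
\]
Given $x\in\real^n$ and $z=(z_0,\dots,z_{N-1})\in\real^{mN}$, with $z_k=0$ for $k\geq N$, define the \emph{prediction} of $(x,z)$ by
\begin{equation}\label{eq:pred}
x_0=x,\quad u_0=z_0,\quad u_k=Kx_k+z_k~~(k\geq1),\quad x_{k+1}=x_k+\tau_k(Ax_k+Bu_k).
\end{equation}
Inner products and gradients with respect to $z$ refer to the norm $\|z\|^2=|z_0|^2+\sum_{k\geq1}\tau_k|z_k|^2$.

Let $\X'=(1-\varepsilon/2)\X$ and $\U'=(1-\varepsilon/2)\U$. Set $\X_k=\X'$ for $k<N$, and take the terminal set $\X_N=r_0\ball$. Since Problem \ref{prb:main} involves no cost, the OCP is
\begin{equation}\label{eq:ocp}
\text{find } z \quad\text{such that}\quad u_k\in\U',~~x_{k+1}\in\X_{k+1},\quad k=0,\dots,N-1 .
\end{equation}

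\begin{prp}\label{prp:ocp}
There are $r_0,c_1,C_1>0$, depending only on $L$, such that the following hold for $\tau=c_1\varepsilon$ and $N=2+\lceil C_1\tau^{-1}\log(1/\varepsilon)\rceil$.
\begin{enumerate}[1.]
\item Every prediction satisfies $\sup_k|x_k|+(\sum_{k\geq1}\tau_k|u_k|^2)^{1/2}\leq C(|x|+\|z\|)$.
\item For $k\geq N$, one has $|x_k|+|u_k|\leq Ce^{-c(k-N)\tau}|x_N|$, and $(x_k,u_k)\in\X'\times\U'$ if $|x_N|\leq r_0$.
\item If $x\in(1-\varepsilon)\D$, then \eqref{eq:ocp} has a solution with $\|z^\star\|^2\leq C\log(1/\varepsilon)$.\sqr
\end{enumerate}
\end{prp}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}
\medskip
\begin{rmk}
The long first step is what extends the deadline. For $t\leq\theta$, the plant satisfies
\[
\xi(t)=\Big(1-\frac t\theta\Big)\xi(0)+\frac t\theta\Big(\xi(0)+\theta\big(A\xi(0)+B\bar\nu\big)\Big)+O(\theta^2),
\]
where $\bar\nu$ is the mean input on $[0,t]$. If $\nu$ is the first input of the current iterate, the plant therefore averages the iterates. Averaged primal-dual iterates have error of order $1/(\alpha t)$ \cite{MirrorProx}, which suggests a loss of margin of order $1/(\alpha\theta)+\theta^2$. This is of order $\varepsilon$ when $\theta\sim\sqrt\varepsilon$ and $\alpha\sim\varepsilon^{-3/2}$. The use of Euler steps and convexity to obtain continuous-time invariance is classical \cite{Blanchini}.\sqr
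\end{rmk}

\section{Dynamic Control Law}\label{sec:flow}
This section embeds \eqref{eq:ocp} in an autonomous Lipschitz system. The construction combines a primal-dual flow \cite{Arrow,NLK} with dual averaging \cite{DualAvg} and a polynomial potential \cite{CBL}. With $q=\log N\geq2$ and $s_+=\max\{s,0\}$, define
\begin{equation}\label{eq:Phi}
\Phi(x,z,s)=\frac1{2q}\Big(\sum_{k=1}^N\dist(x_k,s_+\X_k)^q\Big)^{2/q}+\frac12\sum_{k=1}^{N-1}\tau_k\dist(u_k,s_+\U')^2 ,
\end{equation}
where $(x_k,u_k)$ is the prediction of $(x,z)$. Triples $(x,z,s)$ carry the norm $|x|+\|z\|+|s|$. The gradient $\nabla_z\Phi$ is that of the Lagrangian $\sum_k\langle\lambda_k,x_k\rangle+\sum_k\tau_k\langle\mu_k,u_k\rangle$ at the multipliers
\begin{equation}\label{eq:mult}
\lambda_k=\frac1q\Big(\frac{|\delta_k|}{\|\delta\|_q}\Big)^{q-2}\delta_k,\qquad \mu_k=u_k-\Pi_{s_+\U'}(u_k).
\end{equation}
Here $\delta_k=x_k-\Pi_{s_+\X_k}(x_k)$, $\|\delta\|_q^q=\sum_k|\delta_k|^q$, and $\lambda=0$ if $\delta=0$. Since $\Pi_{s\Z}(x)=s\Pi_\Z(x/s)$ for $s>0$, one round evaluates this gradient.
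\medskip
\begin{prp}\label{prp:Phi}
The function $\Phi$ has the following properties.
\begin{enumerate}[1.]
\item The maps $\sqrt\Phi$, $\nabla_z\Phi$, and $(s,u)\mapsto\Pi_{s_+\U'}(u)$ are $C$-Lipschitz and positively homogeneous of degree one.
\item For $s\geq0$, both $\sup_{k\geq1}\dist(x_k,s\X')$ and $(\sum_{k\geq1}\tau_k\dist(u_k,s\U')^2)^{1/2}$ are at most $C\sqrt{q\,\Phi(x,z,s)}$.
\item If $z^\star$ solves \eqref{eq:ocp} for the initial state $x^\star$, then $\Phi(x+hx^\star,z+hz^\star,s+h)\leq\Phi(x,z,s)$ for $s,h\geq0$.\sqr
\end{enumerate}
\end{prp}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}
\medskip
The controller states are an estimate $\hat\xi\in\real^n$, a scalar $w$, a primal vector $y\in\real^{mN}$, an accumulator $b=(b^x,b^z,b^w)\in\real^{n+mN+1}$, and a register $r_2,\dots,r_{N-1}\in\real^m$. With
\[
\tilde\xi=\xi-\hat\xi,\qquad z=\big(\Pi_{w_+\U'}(y_0),y_1,\dots,y_{N-1}\big),\qquad r_N=0,
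\]
the control law is
\begin{equation}\label{eq:ctrl}
\begin{cases}
\dot{\hat\xi}=A\xi+B\nu+\tilde\xi/\theta,\\
\dot w=-w/\theta,\\
\dot y=-y/\theta-\alpha\nabla_z\Phi(b),\\
\dot b=-b/\theta+\alpha\,(\tilde\xi,z,w),\\
\dot r_k=(r_{k+1}-r_k)/\tau+b^z_k/(\alpha\theta^2),\qquad k=2,\dots,N-1,\\
\nu=\Pi_\U\big(K\hat\xi+z_0+b^z_1/(\alpha\theta)+r_2\big).
\end{cases}
\end{equation}
The \emph{cold start} is $w(0)=1$, with all other internal states equal to zero. The pair $(y,b)$ is a primal-dual flow with leakage. Its current first input $z_0$ is applied at once, while the averaged plan that leaks out of $b$ is executed by the register.

\subsection{Stability of the Embedded Optimizer}
Regardless of $\nu$, the estimation error satisfies $\dot{\tilde\xi}=-\tilde\xi/\theta$. The optimizer therefore sees a problem that is constant up to scale, although the plant is moving.
\medskip
\begin{prp}\label{prp:opt}
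The subsystem $(\tilde\xi,w,y,b)$ is globally exponentially stable. Moreover, given the cold start and $\xi(0)\in(1-\varepsilon)\D$,
\begin{equation}\label{eq:energy}
\Phi(b(t))\leq C\log(1/\varepsilon)\,e^{-2t/\theta}
\end{equation}
for all $t\geq0$.\sqr
\end{prp}
\medskip
\begin{IEEEproof}
Let $(\mathbf y,\mathbf z,\mathbf b)=e^{t/\theta}(y,z,b)$ and $\mathcal C=w(0)_+\U'\times\real^{m(N-1)}$. By homogeneity,
\begin{equation}\label{eq:scaled}
\dot{\mathbf y}=-\alpha\nabla_z\Phi(\mathbf b),\qquad \dot{\mathbf b}=\alpha\big(\tilde\xi(0),\mathbf z,w(0)\big),\qquad \mathbf z=\Pi_{\mathcal C}(\mathbf y).
\end{equation}
The function $\psi(\mathbf y)=\max_{\zeta\in\mathcal C}\{\langle\mathbf y,\zeta\rangle-\frac12\|\zeta\|^2\}$ has gradient $\Pi_{\mathcal C}$. For a fixed $z^\circ\in\mathcal C$, define
\[
V=\psi(\mathbf y)-\langle\mathbf y,z^\circ\rangle+\tfrac12\|z^\circ\|^2+\Phi(\mathbf b)\;\geq\;\Phi(\mathbf b).
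\]
The first three terms together have derivative $-\alpha\langle\nabla_z\Phi(\mathbf b),\mathbf z-z^\circ\rangle$. Put $g=\alpha(\tilde\xi(0),z^\circ,w(0))$. Since $\nabla_z\Phi$ is Lipschitz,
\[
\Phi(\mathbf b+h\dot{\mathbf b})=\Phi(\mathbf b+hg)+h\alpha\langle\nabla_z\Phi(\mathbf b),\mathbf z-z^\circ\rangle+O(h^2).
\]
Hence the locally Lipschitz function $V(t)$ satisfies, almost everywhere,
\[
\dot V=\lim_{h\downarrow0}\frac{\Phi(\mathbf b+hg)-\Phi(\mathbf b)}h .
\]
For the cold start, choose $z^\circ=z^\star$ from Proposition \ref{prp:ocp}. Since $\mathbf b^w=\alpha t\geq0$, Proposition \ref{prp:Phi}.3 gives $\dot V\leq0$. Thus $\Phi(\mathbf b)\leq V(0)=\frac12\|z^\star\|^2$, which proves \eqref{eq:energy}.

For an arbitrary initial condition of norm $R$, choose $z^\circ=0$. Since $\sqrt\Phi$ is Lipschitz, $V(0)\leq CR^2$, $\dot V\leq C\alpha R\sqrt V$, and $\|\nabla_z\Phi\|\leq C\sqrt V$. Therefore $\sqrt V\leq C(1+\alpha t)R$. Integrating \eqref{eq:scaled} gives $\|y\|+\|b\|\leq C(1+\alpha t)^3e^{-t/\theta}R$.
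\end{IEEEproof}

\subsection{Stability of the Interconnection}
This subsection shows that the plant follows a convex combination of averaged plans, up to an error that is absorbed by the gain $K$ as in tube MPC \cite{Tube}.
\medskip
\begin{trm}\label{trm:flow}
Under Assumption \ref{ass:main}, there is a constant $C_2$, depending only on $L$, such that for all sufficiently small $\varepsilon$ and all
\[
\alpha\geq C_2\,\varepsilon^{-3/2}\log(1/\varepsilon),
\]
the control law \eqref{eq:ctrl}, with the cold start and the parameters of Proposition \ref{prp:ocp}, solves Problem \ref{prb:main}. The origin of the closed loop is locally exponentially stable. The controller has speed $C\alpha$ and uses $M\leq C\varepsilon^{-1}\log(1/\varepsilon)$ queries per round.\sqr
\end{trm}
\medskip
\begin{IEEEproof}
\textbf{Step 1: A reference trajectory.} Write $(\bar x,\bar z,s)=b/(\alpha\theta)$, and let $(x_k(t),u_k(t))$ be the prediction of $(\bar x(t),\bar z(t))$. Then $w=e^{-t/\theta}$, $s=(t/\theta)e^{-t/\theta}$, and
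\begin{equation}\label{eq:weights}
w(t)+s(t)+\frac1\theta\int_0^ts(t')\,dt'=1 .
\end{equation}
Consider the Poisson weights $\pi_j(t)=e^{-t/\tau}(t/\tau)^j/j!$, familiar from the uniformization of Markov chains. They satisfy $\sum_j\pi_j=1$, $\int_0^\infty\pi_j=\tau$, and $\tau\dot\pi_j=\pi_{j-1}-\pi_j$, with $\pi_{-1}=0$. Define
\[
\big(\chi(t),\upsilon(t)\big)=\frac1\theta\int_0^t\sum_{j\geq0}\pi_j(t-t')\big(x_{2+j}(t'),u_{2+j}(t')\big)\,dt' .
\]
The same integral applied to $\bar z_{k+j}$ solves the equation of $r_k$, so $\upsilon=K\chi+r_2$. Differentiating and using \eqref{eq:pred} and \eqref{eq:ctrl} gives
\[
\dot\chi=A\chi+B\upsilon+\frac{x_2}\theta,\qquad \dot x_1=A\tilde\xi+Bz_0+\frac{\tilde\xi-x_1}\theta,\qquad \frac{x_2-x_1}\theta=Ax_1+Bu_1 .
\]
Together with $\dot{\tilde\xi}=-\tilde\xi/\theta$, these identities show that
\[
x^\circ=\tilde\xi+x_1+\chi,\qquad u^\circ=z_0+u_1+\upsilon
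\]
is a trajectory with $x^\circ(0)=\xi(0)$. With $\eta=\xi-x^\circ=\hat\xi-x_1-\chi$, the output equation becomes $\nu=\Pi_\U(u^\circ+K\eta)$, and
\begin{equation}\label{eq:eta}
\dot\eta=A_K\eta+B(\nu-u^\circ-K\eta),\qquad\eta(0)=0 .
\end{equation}

\textbf{Step 2: Its constraint violation.} By \eqref{eq:energy}, Proposition \ref{prp:Phi}.2, and $q\leq C\log(1/\varepsilon)$,
\begin{equation}\label{eq:kappa}
\sup_{k\geq1}\dist(x_k,s\X')\leq\kappa e^{-t/\theta},\qquad \sum_{k\geq1}\tau_kd_k^2\leq\kappa^2e^{-2t/\theta},\qquad \kappa=\frac{C\log(1/\varepsilon)}{\alpha\theta},
\end{equation}
where $d_k=\dist(u_k,s\U')$. Also $\tilde\xi=w\xi(0)\in w\X'$ and $z_0\in w\U'$. Convexity and \eqref{eq:weights} then give
\begin{align*}
\dist(x^\circ(t),\X')&\leq\kappa e^{-t/\theta}+\frac1\theta\int_0^t\kappa e^{-t'/\theta}dt'=\kappa,\\
\dist(u^\circ(t),\U')&\leq d_1(t)+\frac1\theta\int_0^t\sum_j\pi_j(t-t')\,d_{2+j}(t')\,dt' .
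\end{align*}
Since $d_1\leq\kappa\theta^{-1/2}e^{-t/\theta}$, its $L^2(0,\infty)$ norm is at most $\kappa$. For fixed $t'$, Jensen's inequality and \eqref{eq:kappa} bound the $L^2(t',\infty)$ norm of $t\mapsto\sum_j\pi_j(t-t')d_{2+j}(t')$ by $\kappa e^{-t'/\theta}$. Minkowski's inequality therefore yields
\begin{equation}\label{eq:L2}
\|\dist(u^\circ,\U')\|_{L^2}\leq2\kappa .
\end{equation}

\textbf{Step 3: Exact constraint satisfaction.} As long as $|K\eta|\leq\varepsilon/(2L)$, one has $\U'+K\eta\subseteq\U$, and hence
\[
|\nu-u^\circ-K\eta|=\dist(u^\circ+K\eta,\U)\leq\dist(u^\circ,\U').
\]
By \eqref{eq:eta}, \eqref{eq:L2}, and the Cauchy--Schwarz inequality, this implies $|\eta|\leq C\kappa$. Since $\theta=\sqrt{c_1\varepsilon}$, a large enough $C_2$ ensures $|K\eta|\leq\varepsilon/(4L)$ and $\kappa+|\eta|\leq\varepsilon/(2L)$. By continuity, these bounds hold for all $t\geq0$. Thus $\xi(t)\in\X$ by \eqref{eq:margin}, while $\nu(t)\in\U$ by construction.

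\textbf{Step 4: Convergence and stability.} By Proposition \ref{prp:opt}, $(\tilde\xi,w,y,b)$ decays exponentially, and so does the stable linear filter $r$. Since $\dot\chi=A_K\chi+Br_2+x_2/\theta$, it follows that $x^\circ\to0$. The input of \eqref{eq:eta} is square integrable, so $\eta\to0$ and $\xi\to0$. Near the origin, the output projection is inactive. Without it, $\dot\xi$ equals $A_K\xi$ plus a Lipschitz function of $(\tilde\xi,w,y,b,r)$ that vanishes at zero. This cascade is exponentially stable.

\textbf{Step 5: Speed.} Use the sum of the norms of the components, with $\|r\|^2=\tau\sum_k|r_k|^2$. For small $\varepsilon$, $\alpha\geq1/\tau$. Proposition \ref{prp:Phi}.1 and the bounds $|b^z_1|\leq\theta^{-1/2}\|b\|$ and $|r_2|\leq\tau^{-1/2}\|r\|$ show that the closed-loop field is $C\alpha$-Lipschitz. Its norm at the cold start is at most $C\alpha$. One round of at most $2N$ queries gives $\nabla_z\Phi(b)$ and $z_0$, and a second round gives $\nu$.
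\end{IEEEproof}
\medskip
\begin{rmk}
The state $w$ measures the share of the constraint sets that has not yet been committed to a plan. It acts as a timer, and the constraint guarantee applies from the cold start. If the plant state jumps, the controller should be reset.\sqr
\end{rmk}

\section{Sampled Implementation}\label{sec:sampled}
This section removes the logarithm for sampled controllers. The tool is a solver whose accuracy is allowed to deteriorate along the horizon, as permitted by Proposition \ref{prp:fade}.
\medskip
\begin{prp}\label{prp:solver}
There are an integer $C_0$, depending only on $L$, and a program with the following property. Given $a\in(0,1]$, $\theta\in[0,\sqrt a]$, $\gamma\in[1/2,1]$, and $x\in\gamma\D$, it returns an input value $v\in\U$ and a trajectory that starts at $x+\theta(Ax+Bv)$, remains in $(\gamma+Ca)\Y$, and tends to zero. It uses at most $C_0/a$ rounds of at most $Ca^{-1}\log(2/a)$ queries.\sqr
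\end{prp}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}
\medskip
\begin{trm}\label{trm:sampled}
Under Assumption \ref{ass:main} and for all sufficiently small $\varepsilon$, Problem \ref{prb:main} is solved by a sampled controller of speed at most $C\varepsilon^{-3/2}$, with $M\leq C\varepsilon^{-1}\log(1/\varepsilon)$.\sqr
\end{trm}
\medskip
\begin{IEEEproof}
Let $J$ be the least integer with $2^{-J}\leq c_2\varepsilon$, where $c_2$ is a small constant, and set
\[
\alpha=2C_0\,2^{3J/2},\qquad a_j=2^{-j},\qquad\theta_j=2^{-j/2},\qquad t_j=\frac{C_0}{\alpha a_j}=2^{\,j-1-3J/2}.
\]
At time zero, start the solver in parallel for $j=0,\dots,J$, with data $(a_j,\theta_j,1-\varepsilon,\xi(0))$. By time $t_j$, run $j$ has returned $v_j\in\U$ such that
\[
x^j:=\xi(0)+\theta_j\big(A\xi(0)+Bv_j\big)\in(1-\varepsilon+Ca_j)\D .
\]
Apply $\nu=0$ on $[0,t_0)$ and $\nu=v_j$ on $[t_j,t_{j+1})$. For $t\leq t_{J+1}=2^{-J/2}$, let $s_j\leq t_j$ be the length of $[0,t]\cap[t_j,t_{j+1})$. Then
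\[
\xi(t)=\Big(1-\sum_{j=0}^J\frac{s_j}{\theta_j}\Big)\xi(0)+\sum_{j=0}^J\frac{s_j}{\theta_j}\,x^j+O(t_0+t_{J+1}^2).
\]
Summing geometric series gives $\sum_jt_j/\theta_j<1$ and $\sum_jt_ja_j/\theta_j\leq2^{1-J}$. By convexity and \eqref{eq:margin},
\[
\xi(t)\in(1-\varepsilon+C2^{-J})\D\subseteq(1-\varepsilon/2)\D\subseteq\X
\]
if $c_2$ is small enough.

At time $t_J$, the controller can compute $\xi(t_{J+1})$. It then runs the solver with data $(a_J,0,1-\varepsilon/2,\xi(t_{J+1}))$, which takes time at most $t_J=t_{J+1}-t_J$. For small $c_2$, the resulting trajectory remains in $\Y$ and tends to zero. Its input is applied from $t_{J+1}$ onward. The bound on $M$ follows by summing over the parallel runs.
\end{IEEEproof}

\section{Minimum Admissible Speed}\label{sec:lower}
This section shows that the exponent $3/2$ cannot be improved. We construct a system in which a binary decision must be made within time of order $\sqrt\varepsilon$, and then prove that the right decision takes order $1/\varepsilon$ rounds to find. Here $L=4$, all constants are absolute, and the symbols $w,y,z,v,k,J$ are given new meanings.

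\subsection{A System with an Early Decision}
Let $k=\lfloor c_3/\varepsilon\rfloor\geq4$, with $c_3$ a small constant, and set
\[
h=(8k)^{-1/2},\qquad\rho=k^{-3/2}/256 .
\]
The state is $\xi=(w_1,w_2,y_1,y_2,z_0,z_1)$, with $y_i\in\real$ and $w_i,z_i\in\real^d$. The input is $\nu=(u,\zeta)\in\U=[-1,1]\times3\ball$, and
\begin{equation}\label{eq:hard}
\dot w_1=w_2-w_1,\quad\dot w_2=-w_2,\quad\dot y_1=u-y_1,\quad\dot y_2=y_1-y_2,\quad\dot z_i=\zeta-z_i .
\end{equation}
A \emph{secret} consists of a sign $\sigma\in\{-1,1\}$ and orthonormal vectors $v_1,\dots,v_k\in\real^d$. Writing $[i]=i\bmod2$, define
\[
\ell_0=k^{-1/2}-\langle v_1,z_0\rangle,\qquad\ell_i=\langle v_i-v_{i+1},z_{[i]}\rangle~~(1\leq i<k),\qquad\varphi=\Big(\sum_{i=0}^{k-1}(|\ell_i|-\rho)_+^2\Big)^{1/2}.
\]
This alternating chain with dead zones is adapted from the proximal oracle lower bounds of \cite{WS,Woodworth}. It is coupled to the scalar input through the affine functions $P=e\,(y_2-y_1)$ and $I=eh\,(1-y_1)-h^2/2$, where $e=\exp(1)$:
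\begin{equation}\label{eq:G}
G(\xi)=P+\frac{h^2}4+\varphi+\max\Big\{|I|-\frac1{2k},\;\sigma I+\frac{\langle v_k,z_{[k]}\rangle}{\sqrt k}-\frac1k\Big\}.
\end{equation}
The function $G$ is convex. The links $\ell_i$ that act on a given block involve disjoint sets of orthonormal vectors. Hence $G$ is $C$-Lipschitz, and $\varphi\leq\sqrt6$ and $G\leq10$ on
\[
\X^0=\{\xi:|w_1|\leq1.1,~|w_2|\leq3,~|y_1|,|y_2|,|z_0|,|z_1|\leq1\}.
\]
Fix unit vectors $a_1,\dots,a_J\in\real^d$ whose pairwise inner products are at most $1/4$. Give each index $j$ its own secret, with sign $\sigma_j$ and function $G_j$, and let
\begin{equation}\label{eq:X}
\X^j=\{\xi\in\X^0:\langle a_j,w_1\rangle+G_j(\xi)/200\leq1\},\qquad\X=\bigcap_{j=1}^J\X^j .
\end{equation}
Within $\X^0$, constraint $j$ holds strictly outside the cap $\Z^j=\{\xi\in\X^0:\langle a_j,w_1\rangle\geq0.9\}$. The caps are disjoint, because $1.1\,|a_i+a_j|<1.8$ for $i\neq j$. Since $0.9\ball\subseteq\X\subseteq4\ball$, Assumption \ref{ass:main} holds with $K=0$ and $L=4$.
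\medskip
\begin{prp}\label{prp:decision}
The state $\xi^j=(0,e\,a_j,1,1,0,0)$ belongs to $\D$. If $\xi(0)=(1-\varepsilon)\xi^j$ and the constraints hold on $[0,1]$, then $e^h(1-y_1(h))-\varepsilon$ is at most $5h/16$ when $\sigma_j=1$, and at least $11h/16$ when $\sigma_j=-1$. In particular, any estimate of $\xi(h)$ with error at most $h/10$ determines $\sigma_j$.\sqr
\end{prp}
\medskip
\begin{IEEEproof}
Put $\mu(s)=e^s(1-u(s))\geq0$. Along any trajectory from $\xi^j$, one has $z_0=z_1$, $w_1=te^{1-t}a_j$, and
\begin{equation}\label{eq:PI}
P(t)=e^{1-t}\int_0^t(1-t+s)\mu(s)\,ds,\qquad I(t)=he^{1-t}\int_0^t\mu(s)\,ds-\frac{h^2}2 .
\end{equation}

\textbf{Admissibility.} Let $z^\star=k^{-1/2}\sum_iv_i$, using secret $j$. Apply $\zeta=z^\star/(1-e^{-1/2})$ until $t=1/2$, and $\zeta=z^\star$ afterwards. If $\sigma_j=1$, take $u\equiv1$. If $\sigma_j=-1$, take $u(s)=1-2e^{-s}$ on $[0,h]$ and $u=1$ afterwards, so that $\mu=2$ on $[0,h]$.

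The trajectory remains in $\X^0\times\U$. It meets no cap other than $\Z^j$, and it meets $\Z^j$ only at times in $[1/2,2]$. On this interval, $z_0=z_1=z^\star$ and $\varphi=0$, so
\[
G_j=P+h^2/4+\max\{|I|-4h^2,\sigma_jI\}.
\]
By \eqref{eq:PI}, this equals $-h^2/4$ at $t=1$ for either sign, and it is $6h$-Lipschitz in $t$ because $h\leq0.2$. Since $te^{1-t}\leq1-(t-1)^2/4$ on $[1/2,2]$,
\[
\langle a_j,w_1\rangle+\frac{G_j}{200}-1\leq-\frac{(t-1)^2}4+\frac{6h|t-1|}{200}-\frac{h^2}{800}\leq\Big(\frac{6h}{200}\Big)^2-\frac{h^2}{800}<0 .
\]
Hence $\xi^j\in\D$.

\textbf{Necessity.} Let $\xi(0)=(1-\varepsilon)\xi^j$, and let $\xi^\circ=\xi+\varepsilon e^{At}\xi^j$ be the trajectory from $\xi^j$ under the same input. Constraint $j$ at $t=1$ gives $G_j(\xi(1))\leq200\varepsilon$. Thus $G_j(\xi^\circ(1))\leq C\varepsilon\leq h^2/32$ if $c_3$ is small. Since $z_0=z_1$, the links telescope:
\[
\varphi\geq\frac1{\sqrt k}\sum_{i=0}^{k-1}(\ell_i-\rho)=\frac1k-\frac{\langle v_k,z_{[k]}\rangle}{\sqrt k}-\frac{h^2}{32}.
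\]
Using the second entry of the maximum in \eqref{eq:G}, together with \eqref{eq:PI}, we obtain
\[
\int_0^1(s+\sigma_jh)\mu(s)\,ds\leq\sigma_j\frac{h^2}2-\frac{3h^2}{16}.
\]
The left side is at least $\sigma_jh\int_0^h\mu$. Therefore $\int_0^h\mu\leq5h/16$ if $\sigma_j=1$, and $\int_0^h\mu\geq11h/16$ if $\sigma_j=-1$. Finally, $\int_0^h\mu=e^h(1-y_1(h))-\varepsilon$ and $e^hh/10<3h/16$.
\end{IEEEproof}

\subsection{Cost of the Decision}
Call a \emph{guesser} a program that receives an index $j$, performs $k$ rounds of at most $M'$ queries, and outputs a sign. It may know everything about the construction except the secrets.
\medskip
\begin{prp}\label{prp:guess}
Let $J=3(S+1)(kM'+1)$ and $d\geq Ck^3\log(kM')+64\log J$. Then vectors $a_1,\dots,a_J$ as above exist. For every list of at most $2^S$ guessers, there is a choice of secrets under which each guesser fails to output $\sigma_j$ for some $j$.\sqr
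\end{prp}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}
\medskip
\begin{trm}\label{trm:lower}
There are absolute constants $c,C>0$ such that the following holds for all sufficiently small $\varepsilon$, all integers $M\geq1$ and $S\geq0$, and all
\begin{equation}\label{eq:dim}
d\geq C\big(\varepsilon^{-4}+\varepsilon^{-3}\log M+\log(S+1)\big).
\end{equation}
Consider any list of $2^S$ sampled or continuous-time controllers for system \eqref{eq:hard}, with at most $M$ queries per round. Then there is a set $\X$, satisfying Assumption \ref{ass:main} with $L=4$, for which no controller in the list solves Problem \ref{prb:main} at a speed $\alpha\leq c\,\varepsilon^{-3/2}$.\sqr
\end{trm}
\medskip
\begin{IEEEproof}
Take $M'=2^kM$, so that \eqref{eq:dim} implies the hypothesis of Proposition \ref{prp:guess}. We associate a guesser with each controller. Given $j$, it estimates the closed-loop state $\xi(h)$ reached from $(1-\varepsilon)\xi^j$ and outputs the sign indicated by Proposition \ref{prp:decision}. We claim that the estimate can be given error at most $h/10$ whenever the controller has a speed with $\alpha h\leq k/10$.

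For a sampled controller, the input on $[0,h]$ is then determined by the first $k$ rounds, so $\xi(h)$ can be computed exactly.

For a continuous-time controller, we use Picard iteration in parallel over time, as is done for sampling in \cite{ShenLee}. Let $\omega=(\xi,p)$, let $\Delta=2^{-k}h$, and let $\underline s$ be $s$ rounded down to a multiple of $\Delta$. On $[0,h]$, define
\[
\omega^0(t)=\omega(0),\qquad\omega^{l+1}(t)=\omega(0)+\int_0^tf\big(\omega^l(\underline s)\big)\,ds .
\]
Each iteration takes two rounds of at most $M'$ queries and requires no knowledge of $\alpha$ or of the norm. The guesser performs $\lfloor k/2\rfloor$ iterations. By Definition \ref{dfn:analog} and Gronwall's inequality, $\|\dot\omega(t)\|\leq\alpha e^{\alpha t}$. Hence $E_l=\sup_{t\leq h}e^{-2\alpha t}\|\omega^l(t)-\omega(t)\|$ satisfies $E_0\leq1$ and
\[
E_{l+1}\leq\sup_{t\leq h}e^{-2\alpha t}\int_0^t\alpha(E_l+\alpha\Delta)e^{2\alpha s}ds\leq\frac{E_l+\alpha\Delta}2 .
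\]
Thus $E_l\leq2^{-l}+\alpha\Delta$. The final error in $\xi(h)$ is at most $e^{k/5}(2^{-\lfloor k/2\rfloor}+k2^{-k})$, which is below $h/10$ for large $k$. This proves the claim.

Now choose the secrets by Proposition \ref{prp:guess}. A controller that solved Problem \ref{prb:main} with $\alpha\leq k/(10h)$ would yield a guesser that is correct for every $j$, which is impossible. Since $k/(10h)\geq c\,\varepsilon^{-3/2}$, the statement follows.
\end{IEEEproof}
\medskip
Theorems \ref{trm:sampled} and \ref{trm:lower} show that the worst-case speed needed by sampled controllers has exact order $\varepsilon^{-3/2}$. The same construction measures the benefit of acting on unfinished computations. Call a sampled controller \emph{solve-first} if it applies $\nu=0$ until its last query has been answered.
\medskip
\begin{cor}\label{cor:idle}
Append to \eqref{eq:hard} the scalar system $\dot\xi_a=\xi_a+\nu_a$, with $|\xi_a|,|\nu_a|\leq1$. For this system and for lists of solve-first controllers, Theorem \ref{trm:lower} holds with $c\,\varepsilon^{-2}$ in place of $c\,\varepsilon^{-3/2}$.\sqr
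\end{cor}
\medskip
\begin{IEEEproof}
Assumption \ref{ass:main} still holds with $L=4$, using the gain $-2$ on the new component. The maximal admissible set is $\D\times[-1,1]$. From the initial state $(1-\varepsilon)(\xi^j,1)$, zero input violates $\xi_a\leq1$ before time $2\varepsilon$. A successful solve-first controller therefore uses at most $2\varepsilon\alpha$ rounds in total. If $\alpha\leq k/(2\varepsilon)$, the first $k$ rounds determine its entire input, and hence $\xi(h)$. Propositions \ref{prp:decision} and \ref{prp:guess} now apply as before.
\end{IEEEproof}
\medskip
\begin{rmk}
The lower bounds are worst-case statements in high dimension, for constraint sets that are accessed through projections. They do not exclude lower speeds for a fixed low-dimensional plant, or for a set whose complete description fits in the $S$ stored bits.\sqr
\end{rmk}

\section{Conclusions}
For linear systems whose convex constraints are accessed through projections, stabilizing $(1-\varepsilon)\D$ from a cold start requires a worst-case sampled speed of exact order $\varepsilon^{-3/2}$. Remaining idle until the computation ends raises the requirement to order $\varepsilon^{-2}$. A primal-dual flow embedded in a dynamic feedback comes within one logarithm of the optimal speed and satisfies the constraints exactly. Whether this logarithm is needed in continuous time is left open, as are the corresponding laws for cost optimality and for persistent disturbances.

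\appendix
\subsection*{Proof of Proposition \ref{prp:fade}}
Let $\bar t=\min\{t,T_a\}$ and $\phi(t)=1+a-ae^{\beta\bar t}$, which decreases from one to zero on $[0,T_a]$. Extend $(x,u)$ by zero beyond $T_a$, and let
\[
\dot\eta=A_K\eta-\dot\phi\,x,\qquad\eta(0)=0 .
\]
Then $(\phi x+\eta,\,\phi u+K\eta)$ is a trajectory from $x(0)$, and it follows the feedback $K$ after $T_a$. Since $ae^{\beta\bar t}\leq2$, one has $|x|\leq2L$, and therefore $|\eta(t)|\leq2L^3\beta\,ae^{\beta\bar t}$. Consequently $(\eta,K\eta)\in L^2|\eta|\,\Y\subseteq(ae^{\beta\bar t}/4)\Y$. The new trajectory thus lies in $\Y$ scaled by
\[
\phi\gamma+\tfrac12ae^{\beta\bar t}=\gamma+\gamma a-(\gamma-\tfrac12)ae^{\beta\bar t}\leq\gamma+a .
\]

\subsection*{Proof of Proposition \ref{prp:ocp}}
The matrix $W=\int_0^\infty e^{A_K^Tt}e^{A_Kt}dt$ satisfies $cI\preceq W\preceq CI$ and
\[
(I+sA_K)^TW(I+sA_K)=W-sI+s^2A_K^TWA_K\preceq e^{-cs}W
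\]
for small $s\geq0$. Writing $t_k=\sum_{i<k}\tau_i$, the product of the matrices $I+\tau_lA_K$ over $i\leq l<k$ therefore has norm at most $Ce^{-c(t_k-t_i)}$. This proves Point 2 for a small enough $r_0$. It also gives
\[
|x_k|\leq Ce^{-ct_k}(|x|+|z_0|)+C\sum_{1\leq i<k}\tau_ie^{-c(t_k-t_i)}|z_i| .
\]
The kernel has bounded row and column sums with respect to the weights $\tau_i$. Point 1 follows from the Cauchy--Schwarz inequality and Schur's test.

For Point 3, Proposition \ref{prp:fade} with $\gamma=1-\varepsilon$ and $a=\varepsilon/4$ gives a trajectory $(x^\star,u^\star)$ from $x$ that remains in $(1-3\varepsilon/4)\Y$. For large $C_1$, it satisfies $|x^\star(t_N)|\leq r_0/2$. Let $\bar u_k$ be the mean of $u^\star$ on $[t_k,t_{k+1}]$, and set
\[
z_0^\star=\bar u_0,\qquad z_k^\star=\bar u_k-Kx^\star(t_k)\quad(1\leq k<N).
\]
These vectors are bounded by $C$, so $\|z^\star\|^2\leq C\log(1/\varepsilon)$. The errors $\eta_k=x_k-x^\star(t_k)$ satisfy $\eta_0=0$ and, for $k<N$,
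\[
u_k=\bar u_k+K\eta_k,\qquad\eta_{k+1}=(I+\tau_kA_K)\eta_k+A\int_{t_k}^{t_{k+1}}\big(x^\star(t_k)-x^\star(s)\big)ds .
\]
The last term has norm at most $C\tau_k^2$. Hence $|\eta_k|\leq C(\theta^2+\tau)\leq Cc_1\varepsilon$ for $k\leq N$, with $C$ independent of $c_1$. For small $c_1$, feasibility follows from \eqref{eq:margin}.

\subsection*{Proof of Proposition \ref{prp:Phi}}
\textbf{Point 1.} Homogeneity is immediate. Let $\Z\subseteq L\ball$ be closed and convex, let $s,s'>0$, and write $\Pi_{s'\Z}(x)=s'\zeta$. The vector $x-s'\zeta$ is normal to $\Z$ at $\zeta$, so $\Pi_{s\Z}(x+(s-s')\zeta)=s\zeta$. Since projections are nonexpansive, $|\Pi_{s\Z}(x)-\Pi_{s'\Z}(x)|\leq2L|s-s'|$. By continuity, $\Pi_{s_+\Z}(x)$ is $C$-Lipschitz in $(s,x)$.

Together with Proposition \ref{prp:ocp}.1 and $N^{1/q}=e$, this shows that $(x,z,s)\mapsto\delta$ is $C$-Lipschitz into $\|\cdot\|_q$. Likewise, $(x,z,s)\mapsto\mu$ is $C$-Lipschitz into the $\tau_k$-weighted $\ell^2$ norm. Hence $\sqrt\Phi$ is $C$-Lipschitz.

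The vector $q\lambda$ in \eqref{eq:mult} is the gradient of the convex function $\frac12\|\delta\|_q^2$. For $\delta\neq0$, the second derivative of this function in a direction $g$ is at most
\[
(q-1)\|\delta\|_q^{2-q}\sum_k|\delta_k|^{q-2}|g_k|^2\leq(q-1)\|g\|_q^2 ,
\]
by H\"older's inequality. Thus $\delta\mapsto\lambda$ is $1$-Lipschitz from $\|\cdot\|_q$ to its dual norm. Finally, $\nabla_z\Phi$ is obtained from $(\lambda,\mu)$ by the adjoint of the prediction map, whose norm is at most $C$ in these spaces.

\textbf{Point 2.} For $k<N$, the bounds follow from \eqref{eq:Phi}. For $k\geq N$, split $x_N$ into a point of $sr_0\ball$ and the remainder $\delta_N$, and apply Proposition \ref{prp:ocp}.2 to each part. The first part generates a sequence in $s(\X'\times\U')$. The second generates a sequence bounded by $Ce^{-c(k-N)\tau}|\delta_N|$, where $|\delta_N|\leq\sqrt{2q\Phi}$.

\textbf{Point 3.} For a convex set $\Z$ and $\zeta\in\Z$, one has $s\Z+h\zeta\subseteq(s+h)\Z$. Since predictions are linear, no distance in \eqref{eq:Phi} increases.

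\subsection*{Proof of Proposition \ref{prp:solver}}
We use Nesterov's method for minimax problems \cite[Section 2.3]{Nesterov}. Let $g$ be the maximum of finitely many convex functions with $\Lambda$-Lipschitz gradients on a Euclidean space, and let $z^\star$ minimize $g$ on a closed convex set $Q$. Each iteration evaluates these functions and their gradients at one point. After $R$ iterations from $z^0\in Q$, the method returns $z\in Q$ with
\begin{equation}\label{eq:nesterov}
g(z)-g(z^\star)\leq\frac4{(R+2)^2}\Big(g(z^0)-g(z^\star)+\frac\Lambda2\|z^0-z^\star\|^2\Big).
\end{equation}

In this proof, let $t_k=ka$, $N=\lceil T_a/a\rceil$, and $\omega_k=e^{-2\beta t_k}$. The unknown is $z=(v',p_0,\dots,p_{N-1})$, with
\[
\|z\|^2=|v'|^2+a\sum_k\omega_k|p_k|^2,\qquad Q=\{|v'|\leq L,~|p_k|\leq2L^2\}.
\]
The set $Q$ is known to the program and has diameter at most $C$. Let $p(t)=p_k$ on $[t_k,t_{k+1})$, and let $x^z$ solve $\dot x^z=A_Kx^z+Bp$ from $x^z(0)=x+\theta(Ax+Bv')$. Take $g$ to be the maximum of
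\[
\dist(v',\U)^2,\qquad\omega_k\dist(x^z(t_k),\gamma\X)^2~~(0\leq k\leq N),\qquad a\sum_{k<N}\omega_k\dist(Kx^z(t_k)+p_k,\gamma\U)^2 .
\]
A variation $\delta z$ produces a variation of the state that satisfies
\[
\sqrt{\omega_k}\,|\delta x^z(t_k)|\leq Ce^{-t_k/L}|\delta v'|+Ca\sum_{i<k}e^{-(t_k-t_i)/L}\sqrt{\omega_i}\,|\delta p_i| .
\]
By the Cauchy--Schwarz and Young inequalities, each of the functions above is a squared distance to a convex set, composed with an affine map whose linear part has norm at most $C$. Thus $\Lambda\leq C$. Moreover, $g(0)\leq C$, and each iteration takes one round.

Let $(x^\star,u^\star)$ be a trajectory from $x$ in $\gamma\Y$. Choose $v'$ as the mean of $u^\star$ on $[0,\theta]$, or zero if $\theta=0$. Choose $p_k$ as the mean of $u^\star-Kx^\star$ on $[\theta+t_k,\theta+t_{k+1}]$. This defines a point of $Q$ with $|x^z(0)-x^\star(\theta)|\leq C\theta^2\leq Ca$. The difference between $p(t)$ and $(u^\star-Kx^\star)(\theta+t)$ has a primitive bounded by $Ca$. Integration by parts then gives $|x^z(t)-x^\star(\theta+t)|\leq Ca$. In turn, $Kx^z(t_k)+p_k$ is within $Ca$ of a mean of $u^\star$. Hence $\min_Qg\leq Ca^2$, and by \eqref{eq:nesterov}, $\lceil1/a\rceil$ iterations yield $z\in Q$ with $g(z)\leq Ca^2$.

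With one more round, compute $v=\Pi_\U(v')$ and $u(t)=\Pi_{\gamma\U}(Kx^z(t_k)+p_k)$ on $[t_k,t_{k+1})$. Since $z\in Q$, the path $x^z$ is $C$-Lipschitz in time. Therefore $\dist(x^z(t),\gamma\X)\leq Cae^{\beta t}$, and the defect $d=u-Kx^z-p$ satisfies $\int_0^{t_N}e^{-2\beta t}|d|^2dt\leq Ca^2$. The solution of
\[
\dot\eta=A_K\eta+Bd,\qquad\eta(0)=\theta B(v-v'),
\]
then satisfies $|\eta(t)|\leq Cae^{\beta t}$. Hence $(x^z+\eta,\,u+K\eta)$ is a trajectory from $x+\theta(Ax+Bv)$ with values in $(\gamma+C'ae^{\beta t}/4)\Y$ on $[0,T_a]$, for a constant $C'\geq1$.

If $C'a\leq1$, apply Proposition \ref{prp:fade} with $C'a$ in place of $a$, noting that $T_{C'a}\leq T_a$. If $C'a>1$, it suffices to return $v=0$ and the trajectory generated by $u=Kx$, which remains in $C\Y\subseteq CC'a\,\Y$.

\subsection*{Proof of Proposition \ref{prp:guess}}
For $v$ uniform on the unit sphere of $\real^D$, a fixed $|x|\leq1$, and $\epsilon>0$, the spherical cap bound \cite[Lemma 2.2]{Ball} gives
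\begin{equation}\label{eq:cap}
\Pr\big(\langle v,x\rangle\geq\epsilon\big)\leq e^{-D\epsilon^2/2}.
\end{equation}
With $\epsilon=1/4$, a union bound shows that the vectors $a_j$ exist. Fix them, and draw the secrets independently, with a uniform sign and an independent uniform orthonormal frame for each index. Queries to $\Pi_\U$ carry no information and are ignored.

\textbf{Step 1: Each query involves at most one secret.} Let $x$ be a query. If $\Pi_{\X^0}(x)$ lies in no cap, then it lies in $\X$ and is the answer. Suppose instead that it lies in $\Z^j$, and let $x'=\Pi_{\X^j}(x)$. If constraint $j$ is active at $x'$, then $x'\in\Z^j$. If it is not, then $x'$ is a local, hence global, closest point of $\X^0$, and again $x'\in\Z^j$. Since the caps are disjoint, $x'\in\X$, and thus $\Pi_\X(x)=\Pi_{\X^j}(x)$. We say that $x$ \emph{addresses} $j$. The addressed index is a function of $x$ alone.

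\textbf{Step 2: One secret.} We show that a program with $k$ rounds of $M'$ queries to $\Pi_{\X^j}$ outputs $\sigma_j$ with probability at most $3/4$. The argument follows the random rotation method of \cite{Nemirovski,Woodworth}.

Let $G^{(i)}$ be obtained from \eqref{eq:G} by keeping only the links $\ell_0,\dots,\ell_{i-1}$ in $\varphi$ and only the first entry of the maximum. Let $\X^{(i)}$ be defined as $\X^j$, with $G^{(i)}$ in place of $G_j$. Consider the auxiliary run in which round $i$ is answered by $\Pi_{\X^{(i)}}$. Its output is independent of $\sigma_j$. Its queries in round $i$ depend only on $v_1,\dots,v_{i-1}$, and the answers depend only on $v_1,\dots,v_i$.

Call an answer $\xi$ in round $i$ \emph{good} if its blocks $z_0,z_1$ satisfy
\begin{equation}\label{eq:good}
|\langle v_l,z_0\rangle|,\;|\langle v_l,z_1\rangle|\leq\rho/3\quad(l>i),\qquad|\langle v_i,z_{[i]}\rangle|\leq\rho/3 .
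\end{equation}
Given $v_1,\dots,v_i$, each later vector is uniform on the unit sphere of their orthogonal complement. Since $|z_0|,|z_1|\leq1$, each inequality with $l>i$ fails with probability at most $2e^{-(d-k)\rho^2/18}$, by \eqref{eq:cap}.

For the last inequality, note that the links of $G^{(i)}$ that act on the block $z_{[i]}$ involve only $v_1,\dots,v_{i-1}$. Hence $\X^{(i)}$ is invariant under the orthogonal maps of that block that fix these vectors. By uniqueness of the projection, the block $z_{[i]}$ of the answer lies in the span of $v_1,\dots,v_{i-1}$ and the corresponding block of the query. Therefore $|\langle v_i,z_{[i]}\rangle|\leq|\langle v_i,g\rangle|$ for a vector $g$ of norm at most one that is determined by $v_1,\dots,v_{i-1}$. The same probability bound follows.

All answers are thus good, except with probability at most $4k^2M'e^{-(d-k)\rho^2/18}$. This is at most $1/4$ when $d\geq Ck^3\log(kM')$.

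At a good answer $\xi$, the omitted links satisfy $|\ell_l|\leq2\rho/3<\rho$, and the first entry of the maximum in \eqref{eq:G} strictly exceeds the second. So $G_j=G^{(i)}$ near $\xi$, and the convex sets $\X^j$ and $\X^{(i)}$ coincide near $\xi$. It follows that $\xi$ is also the projection of the query onto $\X^j$. By induction on the rounds, the true and auxiliary runs agree when all answers are good. The success probability is therefore at most $1/2+1/4$.

\textbf{Step 3: Many secrets.} We conclude with a multi-instance argument of the kind used against preprocessing in cryptography, see e.g. \cite{Chung}. Fix a guesser, and repeat the following trial $3(S+1)$ times. Select the least index $j$ whose secret has not been exposed, and run the guesser on $j$. Expose secret $j$ and every secret addressed during the run. A trial exposes at most $kM'+1$ secrets, so an index is always available.

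By Step 1, the outcome of a trial is determined by the exposed secrets. Given the earlier trials, the unexposed secrets remain independent with their original distribution. Conditioning also on all secrets other than $j$ turns the next trial into a program of the type considered in Step 2. It therefore succeeds with conditional probability at most $3/4$.

The probability that the guesser is correct for every index is thus at most $(3/4)^{3(S+1)}<2^{-(S+1)}$. A union bound over the list completes the proof.

\end{document}
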